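# Qualified Pontryagin principles without a stability hypothesis in state-constrained elliptic control: inward pointing systems and monotone autonomous equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex distributed control problems for semilinear elliptic equations, with bounded controls and a pointwise constraint $g(y)\le M$. For a monotone autonomous scalar equation, Bonnans proved Pontryagin's principle in qualified form when the optimal cost is stable in $M$, hence for almost every $M$.

We treat vector-valued states, for which no comparison principle is available. Assume that the system is coercive, that the constraint set is a convex neighbourhood of the origin, and that a pointwise strong inward pointing condition holds. Then every local solution satisfies the qualified principle, with a bounded costate of finite energy, and the distance to the feasible controls obeys a linear estimate. The classical inward pointing condition does not suffice.

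For the scalar problem of Bonnans, qualification needs no additional condition. His hypothesis and his conclusion hold at every level above the feasibility threshold that is not a critical value of $g$. Neither exception can be removed.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded open set with $C^2$ boundary. The state $y:\Omega\to\mathbb R^m$ is governed by

$$-\Delta y=f(y,u)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1}$$

The control belongs to the set $U$ of measurable maps from $\Omega$ into a nonempty bounded set $K\subset\mathbb R^l$, which need not be closed or convex.

The functions $f:\mathbb R^m\times\mathbb R^l\to\mathbb R^m$ and $L:\mathbb R^m\times\mathbb R^l\to\mathbb R$ are continuous, as are their derivatives $f_y$ and $L_y$. We assume that

$$\xi\cdot f_y(y,u)\xi\le\omega|\xi|^2\quad\text{for all }\xi,y,u,\qquad 0\le\omega<\lambda_1, \tag{2}$$

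where $\lambda_1$ is the first Dirichlet eigenvalue of $-\Delta$. Then (1) has a unique bounded solution $y_u$, and $R:=\sup_{u\in U}\|y_u\|_\infty$ is finite (see Section 3). Given $g\in C^1(\mathbb R^m)$, the problem is

$$\min\ J(u):=\int_\Omega L(y_u,u)\,dx\ ;\quad u\in U\ ;\quad g(y_u)\le M\ \text{ on }\Omega. \tag{$P_M$}$$

For $m=1$ and $\omega=0$, Bonnans [1] obtained Pontryagin's principle in qualified form, that is, with cost multiplier equal to one. His theorem concerns global solutions at levels $M$ where the optimal cost is stable. Almost every level has this property because the optimal cost is monotone in $M$. This argument cannot tell whether a given level is one of them.

We replace stability by conditions that can be read off the data. For systems, the condition involves only the values of $f$ on the boundary of a convex constraint set. We penalize the distance in $H^1_0$ from the state to the set of functions satisfying the constraint. The projection onto that set solves a vector obstacle problem, whose multiplier vanishes wherever $f$ does not point outwards. Together with the minimization of the Hamiltonian, this bounds the normal component of the costate on the contact set. Kato's inequality, applied to a combination of the costate and the projected state, then bounds the whole costate.

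For the scalar problem of [1], either this condition holds or the constraint reduces to a one-sided one, which is handled by comparison. This identifies the exceptional levels in [1].

Let us situate these results. Unqualified principles need no stability; see Yong [17]. Qualified ones are derived from stability and exact penalization, following Clarke [6], by Bonnans and Casas [2] and by Casas and Yong [5]. Sumin [16] deduces qualification from a Slater condition in linear-convex problems. In nonlinear problems one usually assumes a linearized Slater condition at the unknown solution, as in [11]. For a scalar obstacle problem, Neitzel and Wachsmuth [12] work with an ordinary Slater point and the order structure.

Casas, Mateos and Vexler [4] obtain bounded costates and multipliers in $H^{-1}$ for a scalar equation with additive control and quadratic control cost. The idea of using the sign of the Laplacian on the contact set appears there, and earlier in Frehse's work on the biharmonic obstacle problem [9].

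For evolution equations, the route from inward pointing to distance estimates and nondegenerate optimality conditions is well established; see Soner [14], Rampazzo and Vinter [13], and Frankowska, Marchini and Mazzola [8]. Those constructions proceed forward in time. We know of no earlier counterpart for elliptic systems, and Section 6 shows that the classical condition must be strengthened.

## 2 Statement of the main results

We equip $U$ with the complete metric $d(u,v):=\operatorname{mes}\{u\ne v\}$. Let $U_M$ be the feasible set of $(P_M)$, and let $\bar M:=\inf\{M: U_M\neq\emptyset\}$. Note that $\bar M\ge g(0)$. A *local solution* is a local minimizer of $J$ on $(U_M,d)$. Global solutions are local solutions, and so are local minimizers for an $L^s$ norm with $s<\infty$.

Fix $M>g(0)$, and let $C$ be the connected component of $\{g\le M\}$ that contains $0$. This set is closed, it contains a closed ball $B(0,r)$ with $r>0$, and $g=M$ on $\partial C$. States are continuous and vanish on $\partial\Omega$, so $u\in U_M$ if and only if $y_u$ takes its values in $C$.

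If $m=1$, or if $g$ is convex, then $C$ is convex. For convex $C$ we denote by $N_C(z)$ the outward normal cone, and we put

$$e(y):=\max_{x\in\bar\Omega}\operatorname{dist}(y(x),C),\qquad H(y,u,p):=L(y,u)+p\cdot f(y,u).$$

The level $M$ is called *regular* if $\nabla g(z)\neq0$ for all $z\in\partial C$ with $|z|\le R$. For convex $g$, every $M>g(0)$ is regular.

The strong inward pointing condition reads as follows.

**(I)** *Let $z\in\partial C$ with $|z|\le R$, let $\nu\in N_C(z)$, and let $\pi\in\mathbb R^m$ satisfy $\pi\cdot\nu>0$. Then every minimizer $v$ of $\pi\cdot f(z,\cdot)$ over $\bar K$ satisfies $\nu\cdot f(z,v)<0$.*

The classical inward pointing condition is the case $\pi=\nu$.

**Theorem 1.** *Let $m\ge1$ and $M>g(0)$. Assume that $U_M\ne\emptyset$, that $C$ is convex, and that (I) holds.*

*(a) There is a constant $\Lambda$ such that $d(u,U_M)\le\Lambda\,e(y_u)$ for all $u\in U$.*

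*(b) Let $\bar u$ be a local solution and $\bar y=y_{\bar u}$. There exist $\bar p\in (H^1_0\cap L^\infty)(\Omega)^m$ and a bounded vector measure $\bar\mu\in H^{-1}(\Omega)^m$, with norms bounded independently of $\bar u$, such that*

$$\int_\Omega(\xi-\bar y)\cdot d\bar\mu\le0\quad\text{for all }\xi\in C_0(\Omega)^m\text{ with values in }C, \tag{3}$$

$$-\Delta\bar p=f_y(\bar y,\bar u)^T\bar p+L_y(\bar y,\bar u)+\bar\mu\quad\text{in }\Omega, \tag{4}$$

$$H(\bar y(x),\bar u(x),\bar p(x))=\min_{v\in K}H(\bar y(x),v,\bar p(x))\quad\text{a.e. in }\Omega. \tag{5}$$

*(c) If $M$ is regular, then the cost is stable: for some $\Lambda'$,*

$$\inf P_{M'}\ge\inf P_M-\Lambda'|M'-M|\quad\text{for all }M'. \tag{6}$$

*In that case there is also a bounded measure $\bar\lambda$ with*

$$\bar\mu=\nabla g(\bar y)\,\bar\lambda,\qquad \bar\lambda\ge0,\qquad\operatorname{supp}\bar\lambda\subset\{g(\bar y)=M\}. \tag{7}$$

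**Theorem 2.** *Let $m=1$, $\omega=0$ and $M>\bar M$. Then (a), (b) and (c) hold without assuming (I), except that the regularity in (b) becomes: $\bar\mu$ is a bounded measure and $\bar p\in W_0^{1,s}(\Omega)$ for all $s<n/(n-1)$.*

Relations (4), (5) and (7) give the conclusion of [1, Theorem 1], and (6) gives its hypothesis. In the scalar monotone case both therefore hold for every $M>\bar M$ outside the compact null set

$$g\big(\{t\in[-R,R]: g'(t)=0\}\big).$$

This set does not depend on $L$. It is finite if $g$ is analytic, and it does not meet $(\bar M,\infty)$ if $g$ is convex. Even at its points above $\bar M$, the qualified system (3)–(5) remains valid.

**Remark 1.** Here are two classes of systems covered by Theorem 1.

(i) Let $f(y,u)=h(y)+u$, where $h(0)=0$ and $\xi\cdot h'(y)\xi\le0$. Let $K$ be the closed unit ball or the unit sphere, and let $g(y)=|y|^2$. The minimizer in (I) is $-\pi/|\pi|$, and $z\cdot h(z)\le0$. Thus (I) holds at every level $M>0$. An example is the complex equation $-\Delta y+iky+|y|^2y=u$, for any $k\in\mathbb R$.

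(ii) Let $g(y)=y_1$ or $g(y)=y_1^2$. Suppose that the first component has its own control: $K=K_1\times K_2$ and $f=(f_1(y,u_1),\tilde f(y,u_2))$. Then (I) reduces to the classical condition. The other components may be uncontrolled.

## 3 Projection onto the constraint

From now on $C$ is convex, and $c$ denotes constants depending only on the data and on $M$. The norm of $H_0^1$ is $\|\nabla\cdot\|_2$.

Let $W$ be the space of scalar or vector functions $w\in H_0^1$ with $\Delta w\in L^\infty$. By elliptic regularity [10, Chapter 9], $W\subset W^{2,s}$ for every finite $s$, and a bound on $\|\Delta w\|_\infty$ gives relative compactness in $C^1(\bar\Omega)$. The Dirichlet inverse $G:=(-\Delta-\omega)^{-1}$ preserves positivity and is bounded on $L^\infty$ and on $L^1$.

We start with a form of Kato's inequality.

**Lemma 1.** *Let $w\in W$ and $0\le h\in L^\infty$ satisfy $-w\cdot\Delta w\le\omega|w|^2+h|w|$ a.e. Then $|w|\le Gh$ and $\|\nabla w\|_2\le c\|h\|_2$.*

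**Proof.** The function $w_\varepsilon:=(|w|^2+\varepsilon^2)^{1/2}-\varepsilon$ belongs to $W$. By convexity,

$$-\Delta w_\varepsilon\le\frac{-w\cdot\Delta w}{(|w|^2+\varepsilon^2)^{1/2}}\le\omega|w|+h\le\omega w_\varepsilon+\omega\varepsilon+h.$$

Hence $w_\varepsilon\le G(h+\omega\varepsilon)$, and we let $\varepsilon\to0$. For the second estimate, integrate the hypothesis and use $\omega<\lambda_1$. □

Let $F(x,y)$ be a Carathéodory function, bounded for bounded $y$, with

$$(F(x,y)-F(x,y'))\cdot(y-y')\le\omega|y-y'|^2.$$

By Lemma 1, the solutions in $W$ of $-\Delta y=tF(x,y)$, $0\le t\le1$, satisfy $|y|\le G|F(\cdot,0)|$. The Leray–Schauder theorem gives a solution for $t=1$, which is unique by Lemma 1. This covers (1) and the auxiliary equations with bounded data used below.

In particular, $R<\infty$ and the states are relatively compact in $C^1(\bar\Omega)$. Lemma 1 also gives

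$$|y_u-y_v|\le G|f(y_u,u)-f(y_u,v)|,$$

so $\|y_u-y_v\|_1\le c\,d(u,v)$. It follows that $J$ is Lipschitz on $(U,d)$ and that $u\mapsto y_u$ is continuous into $C^1(\bar\Omega)$.

Define

$$\mathcal C:=\{z\in H_0^1(\Omega)^m: z(x)\in C\text{ a.e.}\},\qquad\rho(y):=\operatorname{dist}_{H^1_0}(y,\mathcal C).$$

The regularity part of the next lemma follows the penalization method of Brezis and Stampacchia [3].

**Lemma 2.** *Let $y\in W$ and $w=-\Delta y$, and let $z$ be the projection of $y$ onto $\mathcal C$ in $H^1_0$. Then $z\in W$, and $\zeta:=-\Delta(y-z)$ satisfies, a.e. in $\Omega$,*

$$\zeta\in N_C(z),\qquad|\zeta|^2\le\zeta\cdot w,\qquad|\Delta z|\le|w|. \tag{8}$$

**Proof.** Put $\beta(\xi)=\xi-P_C\xi$, where $P_C$ is the Euclidean projection. For $t>0$, let $z_t\in W$ solve

$$-\Delta z_t+\zeta_t=w,\qquad\zeta_t:=\beta(z_t)/t.$$

For $s\ge2$, the map $\psi=|\beta|^{s-2}\beta$ is the gradient of the convex function $\operatorname{dist}(\cdot,C)^s/s$. It is monotone and locally Lipschitz, and it vanishes at $0$. Taking difference quotients, we get $\partial_iz_t\cdot\partial_i[\psi(z_t)]\ge0$ a.e. Testing the equation with $\psi(z_t)$ therefore gives $\|\zeta_t\|_s\le\|w\|_s$. Letting $s\to\infty$ gives $\|\zeta_t\|_\infty\le\|w\|_\infty$.

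Along a sequence $t\to0$, we have $z_t\to z$ in $C^1(\bar\Omega)$ and $\zeta_t\to\zeta$ weakly* in $L^\infty$. Moreover $z\in W\cap\mathcal C$ and $-\Delta z+\zeta=w$. For each $\xi\in C$, the inequality $\zeta_t\cdot(z_t-\xi)\ge0$ passes to the limit. Using a countable dense set of points $\xi$, we obtain $\zeta\in N_C(z)$ a.e. Consequently

$$\int_\Omega\nabla(y-z):\nabla(z'-z)=\int_\Omega\zeta\cdot(z'-z)\le0\quad\text{for all }z'\in\mathcal C,$$

so $z$ is the projection of $y$.

Since $\nabla z\in W^{1,s}$ with $s>n$, the function $z$ is twice differentiable a.e., and its pointwise and weak derivatives agree. For almost every $x$, the scalar function $x'\mapsto\zeta(x)\cdot z(x')$ has a maximum at $x$. Thus $0\ge\zeta\cdot\Delta z=\zeta\cdot(\zeta-w)$ a.e. Finally,

$$|\Delta z|^2=|w|^2-2\zeta\cdot w+|\zeta|^2\le|w|^2.\qquad\square$$

The convex function $\rho^2/2$ is differentiable on $H_0^1$. At $y\in W$ its derivative is $\eta\mapsto\int_\Omega\zeta\cdot\eta$, and $\|\zeta\|_{H^{-1}}=\rho(y)$.

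By (8), the projections of the states are bounded in $C^1(\bar\Omega)$. For a state $y$ with projection $z$, we have

$$\rho(y)\le c\,e(y),\qquad e(y)\le\|y-z\|_\infty\le c\,\rho(y)^{2/(n+2)}. \tag{9}$$

The first inequality holds because $B(0,r)\subset C$ and convexity imply $\frac r{r+e(y)}\,y\in\mathcal C$. For the last one, extend $y-z$ by zero. It is uniformly Lipschitz, so $\|y-z\|_\infty^{n+2}\le c\|y-z\|_2^2\le c\rho(y)^2$.

## 4 Approximate optimality conditions and estimates of the multipliers

For $u,v\in U$ and $y=y_u$, let $\eta_v\in W$ solve

$$-\Delta\eta_v=f_y(y,u)\eta_v+f(y,v)-f(y,u),$$

and set

$$DJ(u;v):=\int_\Omega\big[L_y(y,u)\cdot\eta_v+L(y,v)-L(y,u)\big]dx.$$

Both $\eta_v$ and $DJ(u;v)$ are bounded uniformly in $u$ and $v$. Let $X$ be the space of $C^1(\bar\Omega)$ functions vanishing on $\partial\Omega$. The next lemma uses the standard diffuse perturbations of the control (compare [5, 17]).

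**Lemma 3.** *Let $\Phi$ be convex and continuous on $X$, and let $\alpha,\sigma\ge0$. If $u$ is a local minimizer on $U$ of $v\mapsto\alpha J(v)+\Phi(y_v)+\sigma d(u,v)$, then*

$$\alpha DJ(u;v)+\Phi'(y_u;\eta_v)+\sigma d(u,v)\ge0\quad\text{for all }v\in U.$$

**Proof.** Fix $v\in U$ and $t\in(0,1)$, and write $y=y_u$. Define $y^t\in W$ and $J^t$ by

$$-\Delta y^t=(1-t)f(y^t,u)+tf(y^t,v),\qquad J^t=\int_\Omega\big[(1-t)L(y^t,u)+tL(y^t,v)\big].$$

Let $E_j$ be the set of $x\in\Omega$ such that the fractional part of $jx_1$ is less than $t$. Let $u_j$ equal $v$ on $E_j$ and $u$ elsewhere.

Since $1_{E_j}\to t$ weakly*, every limit point of $y_{u_j}$ in $X$ solves the equation defining $y^t$. Hence

$$y_{u_j}\to y^t\ \text{ in }X,\qquad J(u_j)\to J^t,\qquad d(u,u_j)\to t\,d(u,v).$$

For small $t$, local minimality gives

$$\alpha(J^t-J(u))+\Phi(y^t)-\Phi(y)+\sigma t\,d(u,v)\ge0. \tag{10}$$

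By Lemma 1, $|y^t-y|\le t\,G|f(y,v)-f(y,u)|$. The remainder $w_t:=y^t-y-t\eta_v$ therefore solves $-\Delta w_t=f_y(y,u)w_t+h_t$ with $\|h_t\|_\infty=o(t)$. Lemma 1 and elliptic regularity give $\|w_t\|_X=o(t)$. Since $\Phi$ is locally Lipschitz, the result follows on dividing (10) by $t$ and letting $t\to0$. □

Let $u\in U$ and $y=y_u$, and let $z,\zeta$ be given by Lemma 2. We call $u$ *$(\alpha,\sigma)$-stationary with multiplier $\mu$* if $\mu=\tau\zeta$ for some number $\tau\ge0$ and

$$\alpha DJ(u;v)+\int_\Omega\mu\cdot\eta_v+\sigma d(u,v)\ge0\quad\text{for all }v\in U. \tag{11}$$

Since $\mu\in L^\infty$, there is a unique costate $p\in W$ with

$$-\Delta p=f_y(y,u)^Tp+\alpha L_y(y,u)+\mu. \tag{12}$$

Green's formula gives

$$\int_\Omega(\alpha L_y(y,u)+\mu)\cdot\eta_v=\int_\Omega p\cdot(f(y,v)-f(y,u)).$$

In (11), take $v$ constant on an arbitrary measurable set and equal to $u$ elsewhere. Using a countable dense subset of $K$, we find that, a.e. in $\Omega$,

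$$\alpha L(y,u)+p\cdot f(y,u)\le\inf_{v\in K}\big[\alpha L(y,v)+p\cdot f(y,v)\big]+\sigma. \tag{13}$$

To exploit (13), we need a quantitative form of (I).

**Lemma 4.** *Assume (I). For every $\theta>0$ there is $\delta>0$ with the following property. Let $|y|\le R$, let $z\in\partial C$ with $|y-z|\le\delta$, and let $\nu\in N_C(z)$ be a unit vector. If $u\in K$, $p\in\mathbb R^m$ and $k\ge0$ satisfy*

$$\nu\cdot f(y,u)\ge0,\qquad p\cdot f(y,u)\le\inf_{v\in K}p\cdot f(y,v)+k,$$

*then $p\cdot\nu\le\theta|p|+k/\delta$.*

**Proof.** Suppose that there are counterexamples $(y_j,z_j,\nu_j,u_j,p_j,k_j)$ for $\delta=1/j$. Then $|p_j|>jk_j$. The unit vectors $\pi_j=p_j/|p_j|$ satisfy $\pi_j\cdot\nu_j>\theta$, and $u_j$ minimizes $\pi_j\cdot f(y_j,\cdot)$ up to $1/j$.

Along a subsequence, $y_j$ and $z_j$ tend to a point $z\in\partial C$ with $|z|\le R$. We may also assume that $\nu_j\to\nu\in N_C(z)$, $\pi_j\to\pi$ and $u_j\to u\in\bar K$. Then $\pi\cdot\nu\ge\theta$, the point $u$ minimizes $\pi\cdot f(z,\cdot)$ over $\bar K$, and $\nu\cdot f(z,u)\ge0$. This contradicts (I). □

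The following estimate is the main step. Its constants do not depend on $\tau$, and it allows $\alpha=0$.

**Proposition 1.** *Assume (I). There are $\rho_0>0$ and $c_*>0$ such that, if $u$ is $(\alpha,\sigma)$-stationary and $\rho(y_u)\le\rho_0$, then its multiplier and costate satisfy*

$$\|p\|_\infty+\|\nabla p\|_2+\|\mu\|_{H^{-1}}+\|\mu\|_1\le c_*(\alpha+\sigma).$$

**Proof.** On $A:=\{\zeta\ne0\}$, put $\nu=\zeta/|\zeta|$. By (8), and because $r\nu\in C$, we have a.e. on $A$

$$z\in\partial C,\qquad\nu\in N_C(z),\qquad\nu\cdot f(y,u)>0,\qquad\nu\cdot z\ge r. \tag{14}$$

Let $\kappa\ge0$ be any number such that $p\cdot\nu\le\kappa$ a.e. on $A$, and set

$$q:=p-\frac\kappa r\,z.$$

By (14), $q\cdot\mu\le0$ a.e. in $\Omega$. By (12),

$$-\Delta q=f_y^Tq+\mu+h,\qquad h:=\alpha L_y+\frac\kappa r\big(f_y^Tz+\Delta z\big),$$

where the derivatives are evaluated at $(y,u)$. Thus $-q\cdot\Delta q\le\omega|q|^2+|h||q|$. By (8), $\|h\|_\infty\le c(\alpha+\kappa)$. Lemma 1 and the $C^1$ bound on $z$ now give

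$$\|p\|_\infty+\|\nabla p\|_2\le c_1(\alpha+\kappa), \tag{15}$$

with $c_1>0$ depending only on the data and on $M$.

Apply Lemma 4 with $\theta=1/(2c_1)$. By (9), we can choose $\rho_0$ so that $\rho(y)\le\rho_0$ implies $\|y-z\|_\infty\le\delta$. By (13) and (14), the hypotheses of Lemma 4 then hold a.e. on $A$, with $k=c\alpha+\sigma$. We may therefore take

$$\kappa=\frac{\|p\|_\infty}{2c_1}+\frac{c\alpha+\sigma}\delta,$$

which is finite because $p\in W$. Substituting into (15) and absorbing the first term, we obtain

$$\|p\|_\infty+\|\nabla p\|_2\le c(\alpha+\sigma).$$

Equation (12) then bounds $\|\mu\|_{H^{-1}}$. Finally, (14) gives

$$r\|\mu\|_1\le\int_\Omega\mu\cdot z\le\|\mu\|_{H^{-1}}\|\nabla z\|_2.\qquad\square$$

We turn to the setting of Theorem 2, where $m=1$, $\omega=0$ and $M>\bar M$. Here $C$ is an interval with endpoints $a<0<b$, possibly infinite. Condition (I) says that

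$$\min_{\bar K}f(b,\cdot)<0\ \text{ if }b\le R,\qquad\max_{\bar K}f(a,\cdot)>0\ \text{ if }a\ge-R.$$

If it holds, Theorem 2 follows from Theorem 1.

Suppose that it fails. After changing $y$ into $-y$ if necessary, $b$ is finite and $f(b,\cdot)\ge0$ on $K$. Monotonicity gives $f(0,\cdot)\ge0$, so every state is nonnegative by the maximum principle. We may then replace $C$ by $(-\infty,b]$ in proving (a) and (b). This changes neither $U_M$ nor $e(y_u)$, and it strengthens (3). We call this *the one-sided case*.

Since $M>\bar M$, some control $u_0$ is feasible at a level below $M=g(b)$. Its state satisfies $y_0\le b-2\gamma$ on $\bar\Omega$ for some $\gamma>0$.

**Lemma 5.** *In the one-sided case there is $c_0>0$ such that, for every $u\in U$, some $v\in U$ satisfies $\eta_v\le-c_0$ on $\{y_u\ge b-\gamma\}$.*

**Proof.** Write $y=y_u$. Let $v=u_0$ where $f(y,u_0)<f(y,u)$, and $v=u$ elsewhere. Then

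$$\phi:=f(y,u)-f(y,v)=(f(y,u)-f(y,u_0))^+.$$

Choose $N$ bounding $2|f|$ and $|f_y|$ on $[-R,R]\times\bar K$, and put $G_N=(-\Delta+N)^{-1}$.

For some bounded function $k\ge0$ we have $(-\Delta+k)(y-y_0)\le\phi$. We also have $(-\Delta-f_y(y,u))(-\eta_v)=\phi$. The maximum principle gives

$$y-y_0\le G\phi,\qquad-\eta_v\ge G_N\phi.$$

In particular, $G\phi(x)\ge\gamma$ wherever $y(x)\ge b-\gamma$.

Consider all pairs $(\phi,x)$ with $0\le\phi\le N$, $x\in\bar\Omega$ and $G\phi(x)\ge\gamma$. With the weak* topology on $\phi$, they form a compact set on which $G_N\phi(x)$ is continuous. For each such pair, $x\in\Omega$ and $\phi$ does not vanish a.e. on the component of $\Omega$ containing $x$. Hence $G_N\phi(x)>0$ by the strong maximum principle. Compactness gives a positive lower bound $c_0$. □

## 5 Proof of the main results

We treat together the case where (I) holds and the one-sided case.

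We use Ekeland's principle [7] in the following form. Let $\Psi$ be continuous and bounded below on a complete metric space. For every point $u'$ and every $\sigma>0$, there is a point $u$ that minimizes $\Psi+\sigma d(u,\cdot)$ and satisfies

$$\Psi(u)+\sigma d(u,u')\le\Psi(u').$$

**The distance estimate (a).** Assume first (I), and let $u'\in U$ satisfy $\rho(y_{u'})\le\rho_0$. Apply Ekeland's principle to $\Psi(v)=\rho(y_v)$ with $\sigma=1/(2c_*)$. The resulting control $u$ satisfies $\rho(y_u)\le\rho_0$.

Suppose that $\rho(y_u)>0$. By Lemma 3, $u$ is $(0,\sigma)$-stationary with multiplier $\mu=\zeta/\rho(y_u)$. Proposition 1 then gives $1=\|\mu\|_{H^{-1}}\le1/2$, which is impossible. Thus $u\in U_M$, and

$$d(u',U_M)\le2c_*\rho(y_{u'}).$$

If instead $\rho(y_{u'})>\rho_0$, then $d(u',U_M)\le\operatorname{mes}(\Omega)\,\rho(y_{u'})/\rho_0$, because $U_M\ne\emptyset$. In both situations (a) follows from (9).

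In the one-sided case, start from any $u'\in U$ and take $\Psi(v)=e(y_v)$ and $\sigma=c_0/(2\operatorname{mes}\Omega)$. Suppose that the resulting $u$ has $e(y_u)>0$. The control $v$ of Lemma 5 then satisfies

$$e'(y_u;\eta_v)=\max\{\eta_v(x): y_u(x)=\max y_u\}\le-c_0,$$

which contradicts Lemma 3. Hence $u\in U_M$ and $d(u',U_M)\le e(y_{u'})/\sigma$.

**The optimality conditions (b).** Choose $\beta>0$ so that $\bar u$ is optimal among feasible controls within distance $3\beta$. Let $B$ be the closed ball in $U$ with centre $\bar u$ and radius $\beta$.

For $v\in B$, the feasible controls that nearly realize $d(v,U_M)$ lie within $3\beta$ of $\bar u$. Since $J$ is Lipschitz, (a) gives the exact penalty inequality

$$J(v)\ge J(\bar u)-c\,e(y_v)\quad\text{on }B.$$

By (9), for $\varepsilon>0$ and $v\in B$,

$$\Psi_\varepsilon(v):=J(v)+\frac{\rho(y_v)^2}{2\varepsilon}\ge J(\bar u)-\sigma_\varepsilon^2,\qquad\sigma_\varepsilon^2:=\max_{t\ge0}\Big(c\,t^{2/(n+2)}-\frac{t^2}{2\varepsilon}\Big).$$

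Here $\sigma_\varepsilon>0$ tends to zero with $\varepsilon$, and $\Psi_\varepsilon(\bar u)=J(\bar u)$.

Apply Ekeland's principle to $\Psi_\varepsilon$ on $B$, starting from $\bar u$, with $\sigma=\sigma_\varepsilon$. We obtain $u_\varepsilon$ with $d(u_\varepsilon,\bar u)\le\sigma_\varepsilon$. For small $\varepsilon$ this control is interior to $B$. By Lemma 3, it is $(1,\sigma_\varepsilon)$-stationary with multiplier $\mu_\varepsilon=\zeta_\varepsilon/\varepsilon$.

Let $y_\varepsilon$, $z_\varepsilon$ and $p_\varepsilon$ be its state, projected state and costate. We have $y_\varepsilon\to\bar y$ in $C^1(\bar\Omega)$. Hence $\rho(y_\varepsilon)\to0$ and, by (9), $z_\varepsilon\to\bar y$ uniformly.

Under (I), Proposition 1 bounds $p_\varepsilon$ in $H_0^1\cap L^\infty$ and $\mu_\varepsilon$ in $H^{-1}\cap L^1$.

In the one-sided case, $\mu_\varepsilon$ is nonnegative and vanishes a.e. outside $\{z_\varepsilon=b\}$. For small $\varepsilon$, this set lies in $\{y_\varepsilon\ge b-\gamma\}$. Inserting the control of Lemma 5 into (11), we get

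$$c_0\|\mu_\varepsilon\|_1\le DJ(u_\varepsilon;v)+\sigma_\varepsilon\operatorname{mes}\Omega\le c.$$

By Lemma 1, $|p_\varepsilon|\le G(|L_y(y_\varepsilon,u_\varepsilon)|+|\mu_\varepsilon|)$. Thus $p_\varepsilon$ is bounded in $L^1$, and by (12) so is $\Delta p_\varepsilon$. Stampacchia's estimate $\|p\|_{W_0^{1,s}}\le c_s\|\Delta p\|_1$, valid for $s<n/(n-1)$ [15], bounds $p_\varepsilon$ in these spaces.

In both cases the bounds for small $\varepsilon$ are independent of $\bar u$. Choose a sequence $\varepsilon\to0$ such that:

- $\mu_\varepsilon\to\bar\mu$ weakly* as measures;
- $p_\varepsilon\to\bar p$ in $L^1$ and a.e.;
- the distances $d(u_\varepsilon,\bar u)$ are summable.

The limits inherit the stated bounds and regularity. For almost every $x$, we eventually have $u_\varepsilon(x)=\bar u(x)$. Hence (12) gives (4) in the sense of distributions, and (13) gives (5). Finally, (8) gives $\int_\Omega\mu_\varepsilon\cdot(\xi-z_\varepsilon)\le0$ for every $\xi$ as in (3). Since $z_\varepsilon\to\bar y$ uniformly, (3) follows.

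**Regular levels (c).** Here $C$ is again the original set. Let $z\in\partial C$ with $|z|\le R$. By the implicit function theorem, $C$ coincides with $\{g\le M\}$ near $z$, and $N_C(z)=\mathbb R_+\nabla g(z)$. Moreover, $|\nabla g|$ has a positive lower bound on the compact set of such points.

Write $\bar\mu=\nu|\bar\mu|$ with $|\nu|=1$. In (3), take $\xi=\bar y+\varphi(\xi_0-\bar y)$, where $\xi_0\in C$ and $\varphi\in C_c(\Omega)$ has values in $[0,1]$. Using a countable dense set of points $\xi_0$, we obtain $\nu(x)\in N_C(\bar y(x))$ for $|\bar\mu|$-almost every $x$. This proves (7), with $\bar\lambda=|\bar\mu|/|\nabla g(\bar y)|$.

Next, let $\xi\notin C$ with $|\xi|\le R$, and put $t=\operatorname{dist}(\xi,C)$. Its projection $z$ satisfies $|z|\le R$, because $0\in C$, and

$$\xi=z+t\,\nabla g(z)/|\nabla g(z)|.$$

By uniform continuity of $\nabla g$, there are $t_0,c_2>0$ such that $g(\xi)-M\ge c_2t$ whenever $t\le t_0$.

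For a state $y$, the function $\operatorname{dist}(y(\cdot),C)$ takes every value in $[0,e(y)]$. Hence

$$\max_{\bar\Omega}\,(g(y)-M)^+\ge c_2\min(e(y),t_0).$$

Since $e(y)\le R$, it follows that $e(y_u)\le c(M'-M)$ for $M'>M$ and $u\in U_{M'}$. Now (a) and the Lipschitz continuity of $J$ give (6) for $M'>M$. For $M'\le M$, (6) is immediate. This completes the proof of Theorems 1 and 2. □

## 6 Counterexamples

**Example 1: the exceptional levels occur.** Let $E\subset(0,\infty)$ be any nonempty compact null set. We construct a scalar problem with $\bar M=0$ for which the system (4), (5), (7) fails exactly at the levels in $\{0\}\cup E$.

Choose continuous functions $\chi_j:\mathbb R\to[0,1]$ equal to $1$ on $E$, with supports shrinking to $E$ and $\sum_j\int\chi_j<\infty$. The function $\psi=1+\sum_j\chi_j$ is locally integrable, continuous with values in $[1,\infty]$, and infinite exactly on $E$. Let $g$ be the inverse of $t\mapsto\int_0^t\psi$. Then $g$ is strictly increasing and $C^1$, with $g'=1/\psi(g)$. Its set of critical values is $E$.

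Take $f=u$, $L=-u$ and $K=[0,k]$, with $k$ so large that $u\equiv k$ is infeasible for $M\le\max E$. Then $\bar M=0$, and a solution exists for every $M\ge0$ by weak* compactness.

For $M\in E$, (7) forces $\bar\mu=0$. Then $\bar p=0$, and (5) gives $\bar u\equiv k$, which is infeasible. For $M=0$, the only feasible control is $0$. Condition (5) then requires $\bar p\ge1$ a.e., which is incompatible with a zero trace. Theorem 2 applies at all other levels $M>0$.

**Example 2: without (I), the costate can be unbounded.** Let $\Omega$ be the unit ball, with $n\ge2$. Take $f=u$, $L=-u$, $K=[1,2]$, $g(y)=y$ and $\frac1{2n}<M<\frac1n$.

Let $\bar u=1$ for $|x|<t$ and $\bar u=2$ elsewhere, where $t\in(0,1)$ is chosen so that $\bar y(0)=M$. The state is radial and strictly decreasing, so it is feasible and its contact set is $\{0\}$.

Let $\Gamma$ be the Green function with pole $0$, and choose $k>0$ so that $k\Gamma=1$ on $|x|=t$. For feasible $u$ we have $\int_\Omega\Gamma(u-\bar u)\le0$, and therefore

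$$J(u)-J(\bar u)\ge\int_\Omega(k\Gamma-1)(u-\bar u)\ge0.$$

Thus $\bar u$ is optimal. By (3), any multiplier is a multiple of the Dirac mass at $0$. It is nonzero, since otherwise (5) would give $\bar u\equiv2$. The costate is therefore neither bounded nor in $H^1_0$.

**Example 3: for systems, classical inward pointing is insufficient.** Let $\Omega=(-1,1)$ and $m=2$. Let $S$ be the Dirichlet inverse of $-d^2/dx^2+1$, and put $\Gamma=S\delta_0$. Both $\Gamma$ and $S\Gamma$ are comparable to $1-|x|$, so $S\Gamma\ge4\varepsilon\Gamma$ for some $\varepsilon>0$. Take

$$f(y,u)=(-y_1+u,\ 1-y_2+\sin y_1-\varepsilon u),\qquad K=[0,3/\varepsilon],$$

$$g(y)=y_2,\qquad M=(S1)(0)=\max S1,\qquad L(y,u)=ky_1-u.$$

Hypothesis (2) holds with $\omega=0$, and $C$ is a half-plane. For $u=3/\varepsilon$, the vector $f$ points strictly inwards on all of $\partial C$. This constant control is also strictly feasible, since it gives $y_2\le0<M$. In particular $M>\bar M$.

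The control $\bar u=0$ is feasible, with state $(0,S1)$ and cost $0$. Let $u\ne0$ satisfy $y_1=Su\le\pi/2$. Then $\sin y_1\ge y_1/2$, so

$$y_2(0)-M=\int_\Omega\Gamma(\sin y_1-\varepsilon u)\ge\int_\Omega\big(\tfrac12S\Gamma-\varepsilon\Gamma\big)u>0.$$

Every feasible $u\ne0$ therefore has $\max y_1>\pi/2$. The functions $y_1$ are nonnegative and uniformly Lipschitz, so $\int_\Omega y_1\ge c>0$ for these controls, with $c$ independent of $k$.

For large $k$, it follows that $\bar u=0$ is the unique global solution. Condition (5) would require $\bar p_1-\varepsilon\bar p_2\ge1$ a.e., which no $\bar p\in W_0^{1,1}(\Omega)^2$ can satisfy. Thus Theorem 2 does not extend to systems, and (I) cannot be replaced in Theorem 1 by the classical condition, even together with strict feasibility.

## References

[1] Bonnans, J.F., *Pontryagin's principle for the optimal control of semilinear elliptic systems with state constraints*, Proc. 30th IEEE Conference on Decision and Control, Brighton (1991).

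[2] Bonnans, J.F. and E. Casas, *An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities*, SIAM J. Control Optim. 33 (1995), 274–298.

[3] Brezis, H. and G. Stampacchia, *Sur la régularité de la solution d'inéquations elliptiques*, Bull. Soc. Math. France 96 (1968), 153–180.

[4] Casas, E., M. Mateos and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var. 20 (2014), 803–822.

[5] Casas, E. and J. Yong, *Maximum principle for state-constrained optimal control problems governed by quasilinear elliptic equations*, Differential Integral Equations 8 (1995), 1–18.

[6] Clarke, F., *A new approach to Lagrange multipliers*, Math. Oper. Res. 1 (1976), 165–174.

[7] Ekeland, I., *Nonconvex minimization problems*, Bull. Amer. Math. Soc. (N.S.) 1 (1979), 443–474.

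[8] Frankowska, H., E.M. Marchini and M. Mazzola, *Distance estimates for state constrained trajectories of infinite dimensional differential inclusions*, ESAIM Control Optim. Calc. Var. 24 (2018), 1207–1229.

[9] Frehse, J., *On the regularity of the solution of the biharmonic variational inequality*, Manuscripta Math. 9 (1973), 91–103.

[10] Gilbarg, D. and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin (1983).

[11] Karl, V., I. Neitzel and D. Wachsmuth, *A Lagrange multiplier method for semilinear elliptic state constrained optimal control problems*, arXiv:1806.08124.

[12] Neitzel, I. and G. Wachsmuth, *First-order conditions for the optimal control of the obstacle problem with state constraints*, arXiv:2012.15324.

[13] Rampazzo, F. and R.B. Vinter, *A theorem on existence of neighbouring trajectories satisfying a state constraint, with applications to optimal control*, IMA J. Math. Control Inform. 16 (1999), 335–351.

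[14] Soner, H.M., *Optimal control with state-space constraint I*, SIAM J. Control Optim. 24 (1986), 552–561.

[15] Stampacchia, G., *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier 15 (1965), 189–258.

[16] Sumin, M.I., *Optimal control of semilinear elliptic equation with state constraint: maximum principle for minimizing sequence, regularity, normality, sensitivity*, Control Cybernet. 29 (2000), no. 2.

[17] Yong, J., *Pontryagin maximum principle for semilinear second order elliptic partial differential equations and variational inequalities with state constraints*, Differential Integral Equations 5 (1992), 1307–1334.
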